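\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Coherence of imprecise copulas is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62H05, 60A05, 03D35}

\begin{abstract}
We prove that no algorithm decides whether a bivariate imprecise copula is coherent, even if its bounds are piecewise linear with rational data and it is known to contain a copula. Hence the infinite family of conditions in the imprecise Sklar's theorem of Omladi\v{c} and Stopar cannot be replaced by finitely many first-order axioms. We also determine what rational piecewise linear imprecise copulas, coherent or not, can express. Up to rational translation and scaling, the sets of value vectors that their copulas attain at $k$ rational points are exactly the subsets of $[0,1]^k$ cut out by recursively enumerable lists of rational linear inequalities. So the existence of a copula between the bounds is undecidable too, and a best-possible bound may be a noncomputable number. Finally, we consider finitely many rational linear bounds on a bivariate distribution whose margins are not fixed. The existence of a finitely additive solution is $\Pi^0_1$-complete, while the existence of a countably additive one cannot be decided even with an oracle for the halting problem.
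\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Sklar's theorem \cite{Skla} splits a joint distribution into its margins and a copula. When the dependence is only partly known, the copula is replaced by a pair of quasi-copulas $P\le Q$ on $\II^2$, where $\II=[0,1]$, and the model becomes
\[
  \CC(P,Q)=\{C\ \text{copula}\mid P\le C\le Q\}.
\]
The pair \emph{avoids sure loss} if this set is nonempty. It is \emph{coherent} if, in addition, $P$ and $Q$ are the pointwise infimum and supremum of the set. A basic problem of the theory is to recognize these properties from $P$ and $Q$.

Montes et al.\ \cite{MoMiPeVi} defined an \emph{imprecise copula} by four inequalities on single rectangles, recalled as (IC1)--(IC4) in Section \ref{sec:local}, and asked whether they imply coherence. Building on Dibala et al.\ \cite{DiSaMeKl}, Omladi\v{c} and Stopar \cite{OmSt1} showed that they do not even exclude sure loss, and found the exact criteria. For a finite formal union $R$ of rectangles, let $L^{(P,Q)}(R)$ be the largest total volume that a function between $P$ and $Q$ can give to $R$. Sure loss is avoided if and only if
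\begin{equation}\label{eq:L}
  L^{(P,Q)}(R)\ge0\quad\text{for all }R,
\end{equation}
and coherence is equivalent to a similar infinite family of inequalities. In \cite{OmSt2} these criteria became the basis of a Sklar's theorem for $p$-boxes with fixed margins. That paper also showed that every finitely additive bivariate distribution is a true copula of its margins, and asked what this says about copulas as opposed to probability. The criteria have since been extended to higher dimensions and more general bounds \cite{OmSt3,KlKoOmSaSt}. Ko\v{s}ir, Perrone and Stopar \cite{KoPe,KoPeSt} obtained coherent classes and new counterexamples from alternating sign matrices, and imprecise copulas have entered automatic verification \cite{PiGoPu}.

On a finite mesh both properties are questions of linear programming. On the whole square, the criteria can refute them by a finite calculation, but provide no finite way to confirm them. Could a better system of axioms, or any algorithm, do so? We show that none can, already for \emph{polygonal} bounds, that is, piecewise linear bounds with rational data. By Theorem \ref{thm:undec}, coherence is undecidable, and in fact $\Pi^0_1$-complete, for polygonal imprecise copulas that avoid sure loss. Avoidance of sure loss is itself $\Pi^0_1$-complete for polygonal imprecise copulas. The criteria of Omladi\v{c} and Stopar thus have the least possible logical complexity.

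Theorem \ref{thm:repr} describes the full expressive power of these models at finitely many rational points. Up to translation and scaling, the value vectors of the copulas in a polygonal imprecise copula can form any subset of $\II^k$ defined by a recursively enumerable list of rational linear inequalities, and no other set. Theorem \ref{thm:add} addresses the question of additivity. For fixed continuous margins the finitely and the countably additive models coincide by \cite[Theorem 4]{OmSt2}. We prove that without fixed margins, and for finitely many rational linear bounds, the countably additive existence problem is strictly harder than the finitely additive one.

Several ingredients are borrowed. Undecidability comes from the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mati}, and the encoding of polynomials by linear recursions over words is classical in the theory of rational series \cite{SaSo}. The extension formulas in Lemma \ref{lem:ext} are Tankov's bounds \cite{Tank}. Theorem \ref{thm:repr} resembles in spirit the universality of finitely forcible graphons \cite{CoKrMa}. Two difficulties are particular to our setting. Bounds on a bivariate function compare unknown functions only two at a time, so addition has to be manufactured. Moreover, the computation must leave no trace on the bounds, which have to stay polygonal while satisfying (IC1)--(IC4), or even while being attained at every point.

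Section \ref{sec:local} frees the problem from the boundary conditions of copulas and constructs an obstruction that (IC1)--(IC4) do not detect. Section \ref{sec:systems} encodes convex sets by inequalities between functions of one variable, and Section \ref{sec:tools} turns such inequalities into bounds. The theorems on imprecise copulas are proved in Section \ref{sec:main} and the theorem on additivity in Section \ref{sec:add}.

\section{Local vs.\ global imprecise copulas}\label{sec:local}

Rectangles are closed and parallel to the axes. Their corners are denoted by $\ba,\bb,\bc,\bd$, counterclockwise from the southwest. We put $V_\Phi(R)=\Phi(\ba)+\Phi(\bc)-\Phi(\bb)-\Phi(\bd)$, and call $\Phi$ \emph{2-increasing} if all these volumes are nonnegative. Adding a function of $x$ or of $y$ alone changes no volume. ``Increasing'' is meant in the weak sense, distances are taken in the $\ell^1$ norm, and $u_+=\max\{u,0\}$. A \emph{quasi-copula} is a function $Q$ on $\II^2$ that is increasing in each variable, is 1-Lipschitz, and satisfies $Q(u,0)=Q(0,u)=0$ and $Q(u,1)=Q(1,u)=u$. A \emph{copula} is a 2-increasing quasi-copula. Copulas form a compact set in the uniform norm; see \cite{Nels} for background.

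A function on a rectangle is \emph{polygonal} if it is continuous and is affine, with rational coefficients, on each triangle of a finite triangulation with rational vertices. These data are the input of our algorithms. By \emph{definable} we mean first-order definable in $(\RR,+,<,1)$. This structure has effective quantifier elimination \cite{FeRa}. Hence its sentences are decidable, and a continuous definable function on a rational rectangle is polygonal, with data computable from its definition.

We call a pair of functions $P\le Q$ on a rectangle \emph{admissible} if every subrectangle satisfies
\begin{description}
  \item[(IC1)] $P(\ba)+Q(\bc)-P(\bb)-P(\bd)\ge0$;
  \item[(IC2)] $Q(\ba)+P(\bc)-P(\bb)-P(\bd)\ge0$;
  \item[(IC3)] $Q(\ba)+Q(\bc)-Q(\bb)-P(\bd)\ge0$;
  \item[(IC4)] $Q(\ba)+Q(\bc)-P(\bb)-Q(\bd)\ge0$.
\end{description}
An \emph{imprecise copula} is an admissible pair of quasi-copulas. Admissibility of a polygonal pair is decidable. A function on a rectangle is \emph{extended by projection} when every outside point receives the value at the nearest point of the rectangle. This preserves the 2-increasing property and Lipschitz constants.

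\begin{lemma}\label{lem:closure}
If $\Phi$ is 2-increasing, then $(\Phi,\Phi)$ is admissible. Admissibility is preserved by sums, nonnegative multiples, extension by projection, and envelopes $(\inf_iP_i,\sup_iQ_i)$ of uniformly bounded families.
\end{lemma}

\begin{proof}
Only envelopes need comment. For (IC1), apply the inequality to a pair with $P_i(\ba)$ arbitrarily close to the infimum. Passing to the envelope at the other three corners can only increase the left-hand side. For (IC2)--(IC4), select the pair according to $P_i(\bc)$, $Q_i(\bb)$ and $Q_i(\bd)$, respectively.
\end{proof}

In particular, coherent pairs are imprecise copulas. Let $S=[\frac13,\frac23]^2$ and $A(x,y)=\frac{x+y}2-\frac14$. Given a rational rectangle $R$ and $\varepsilon>0$, let $\iota:R\to S$ be the affine bijection that rescales each coordinate increasingly. For a function $\Phi$ on $R$ put $\widetilde\Phi=A+\varepsilon\,\Phi\circ\iota^{-1}$.

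\begin{lemma}\label{lem:ext}
Let $B$ be an integer, and let $P'\le Q'$ be polygonal $B$-Lipschitz functions on $R$, bounded by $B$ in absolute value. One can compute a rational $\varepsilon>0$ and polygonal quasi-copulas $P\le Q$, equal on $S$ to $\widetilde{P'}$ and $\widetilde{Q'}$, such that:
\begin{enumerate}[(a)]
\item if $\Phi$ is 2-increasing, $B$-Lipschitz and $P'\le\Phi\le Q'$, then $\widetilde\Phi$ extends to a member of $\CC(P,Q)$;
\item if $(P',Q')$ is the envelope of a family of such functions, then $(P,Q)$ is coherent;
\item if $(P',Q')$ is admissible, then $(P,Q)$ is an imprecise copula.
\end{enumerate}
\end{lemma}

\begin{proof}
On $S$ the function $A$ lies between $\max\{0,x+y-1\}$ and $\min\{x,y\}$, at distance at least $\frac1{12}$ from both. Choose $\varepsilon$ so that, whenever $\Phi$ is $B$-Lipschitz and $|\Phi|\le3B$, the function $H=\widetilde\Phi$ lies between these bounds, is increasing in each variable and is 1-Lipschitz. With $(\hat x,\hat y)$ the point of $S$ nearest to $(x,y)$, define
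\begin{align*}
H^+(x,y)&=\min\{x,\ y,\ H(\hat x,\hat y)+(x-\hat x)_++(y-\hat y)_+\},\\
H^-(x,y)&=\max\{0,\ x+y-1,\ H(\hat x,\hat y)-(\hat x-x)_+-(\hat y-y)_+\}.
\end{align*}
Both functions are increasing and 1-Lipschitz. The bounds on $H$ show that they extend $H$ and have the boundary values of a quasi-copula. Every quasi-copula extending $H$ is at most $H^+$, so $H^-\le H^+$.

We claim that both are copulas if $H$ is 2-increasing. Let $G$ be increasing, 1-Lipschitz and 2-increasing, and put $u=G-x$. On any rectangle, $u(\bb)\le u(\ba)$ and $u(\bc)-u(\bb)\ge u(\bd)-u(\ba)\ge0$. Since $\min\{0,\cdot\}$ is increasing and concave, $\min\{x,G\}=x+\min\{0,u\}$ is 2-increasing. Applying this in each variable proves the claim for $H^+$. The reflection $G\mapsto y-G(1-x,y)$ exchanges the two constructions and gives the claim for $H^-$.

Put $P=(\widetilde{P'})^-$ and $Q=(\widetilde{Q'})^+$. At any point, $H^\pm$ is a continuous increasing function of the single number $H(\hat x,\hat y)$. This gives (a) and (b), using the copulas $\widetilde\Phi^{\pm}$.

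For (c), take a rectangle in $\II^2$, project it to $S$, and pull it back to $R$. Assign to the resulting corners the values $P'(\ba)$, $P'(\bb)$, $P'(\bd)$ and, at $\bc$,
\[
 \max\{P'(\bc),\ P'(\bb)+P'(\bd)-P'(\ba)\}\le Q'(\bc).
\]
This assignment is consistent also if the rectangle is degenerate. Bilinear interpolation and extension by projection give a 2-increasing $B$-Lipschitz function $\Phi$ with $|\Phi|\le3B$. The copula $\widetilde\Phi^-$ equals $P$ at three corners of the original rectangle and is at most $Q$ at the northeast one. This proves (IC1), and (IC2) is symmetric. For (IC3), use the values of $Q'$ at $\ba,\bb,\bc$, the value $\min\{Q'(\bd),Q'(\ba)+Q'(\bc)-Q'(\bb)\}$ at $\bd$, and the copula $\widetilde\Phi^+$. Again (IC4) is symmetric.
\end{proof}

Conversely, every member of $\CC(P,Q)$ restricts on $S$ to $\widetilde\Phi$ for a 2-increasing $\Phi$ between $P'$ and $Q'$. We next need an admissible pair that incurs sure loss. The first one was found in \cite{OmSt1}, but we require more specific properties.

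\begin{lemma}\label{lem:wheel}
There are a rational square $E$, disjoint rational rectangles $H_1,\dots,H_4$ in its interior, an admissible polygonal pair $(P_0,Q_0)$ on $E$, and a 2-increasing polygonal function $\Theta$ on $E$, such that:
\begin{enumerate}[(a)]
\item $V_\Theta(E)=\sum_iV_\Theta(H_i)$;
\item $P_0=Q_0=\Theta-1$ at all corners of the $H_i$ and at the northeast corner of $E$;
\item $P_0=Q_0=\Theta=0$ at the other corners of $E$, and $P_0\le\Theta\le Q_0$ on its south and west sides.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=[-6,6]^2$ and
\begin{align*}
H_1&=[-2,5]\times[3,4],& H_2&=[3,4]\times[-5,2],\\
H_3&=[-5,2]\times[-4,-3],& H_4&=[-4,-3]\times[-2,5].
\end{align*}
The configuration is invariant under a quarter turn. Let $Z$ be the set of the twenty corners. Two points of $Z$ on a common horizontal or vertical line are corners of the same one of the five rectangles. On the mesh $\{\pm2,\dots,\pm6\}^2$ define
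\[
U(x,y)=3\,\mathrm{area}\Big(([-6,x]\times[-6,y])\cap\bigcup_iH_i\Big)-\mathbf 1_{\{x,y>0\}}-\mathbf 1_{\{(-3,2)\}}+\mathbf 1_{\{(2,3)\}}.
\]
We claim that $V_U(R)\ge0$ for every mesh rectangle $R$ with at least two corners in $Z$. If $R$ overlaps some $H_i$ in positive area, the first term contributes at least $3$ and each other term at least $-1$. Assume that $R$ is nondegenerate and there is no such overlap.

The point $(-3,2)$ is not the corner $\ba$ or $\bc$ of $R$. If it were $\bc$, then $R$ would overlap $H_4$. If it were $\ba$, then $\bd\in Z$ would force $\bd=(-3,5)$, and $\bb\in Z$ would force $\bb\in\{(3,2),(4,2)\}$. Either of these excludes $\bc\in Z$, and together they make $R$ overlap $H_1$. So the third term of $U$ contributes a nonnegative amount. By rotation, so does the fourth. The second term contributes only if $R\supseteq[-2,2]^2$. Then $R\subseteq[-3,3]^2$, and having two corners in $Z$ means that $R=[-3,3]\times[-2,2]$ or $R=[-2,2]\times[-3,3]$. In these cases the third or the fourth term contributes $1$. The claim follows.

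Extend $U$ to a polygonal function that is affine on each edge of the mesh. Let $\pi:[-6,6]\to[-6,6]$ equal the nearest integer within distance $\frac14$ of the integers, and be affine on the remaining intervals. Put
\[
U_1(x,y)=U(\pi(x),\pi(y)),\qquad \eta(\bz)=\min\{1,4\dist(\bz,Z)\},
\]
and set $P_0=U_1-\Lambda\eta$, $Q_0=U_1+\Lambda\eta$ for an integer $\Lambda\ge4\max|U|$. Each of (IC1)--(IC4) reads $V_{U_1}(R)+\Lambda\delta\ge0$, where $\delta$ is the sum of $\eta$ over three corners minus its value at the fourth.

We always have $\delta\ge0$. This is clear if $\eta=1$ at one of the three corners. Otherwise $\pi\times\pi$ sends these corners into $Z$, and hence sends the fourth into $Z$ as well. The displacement of the fourth corner is at most the sum of the displacements of its two neighbours, so again $\delta\ge0$. If at most one corner has $\eta<1$, then $\delta\ge1$, and the required inequality holds by the choice of $\Lambda$. If two corners have $\eta<1$, the image of $R$ under $\pi\times\pi$ is degenerate or has two corners in $Z$. In the latter case its volume is a convex combination of volumes of mesh rectangles, possibly degenerate, with the same two corners. Thus $V_{U_1}(R)\ge0$, and the pair is admissible.

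Finally, take the distribution function of the measure that spreads mass $21$ uniformly on the diagonal of each $H_i$. It gives volume $21$ to each $H_i$ and $84$ to $E$. The corner values required of $\Theta$ in (b) and (c) give the same volumes, since $V_U(H_i)=21$ and $V_U(E)=83$. The five rectangles use different lines, so we can reach these corner values by adding piecewise linear functions of $x$ and of $y$. This defines $\Theta$. The Lipschitz function $\Theta-U_1$ vanishes at the endpoints of the south and west sides. So $|\Theta-U_1|\le\Lambda\eta$ on these sides once $\Lambda$ is large enough.
\end{proof}

Every function between $P_0$ and $Q_0$ has $V(E)-\sum_iV(H_i)=-1$, so none of them is 2-increasing.

\section{Computing with functional inequalities}\label{sec:systems}

Consider unknown functions $f_1,\dots,f_n:\II\to\RR$ of a variable $s$. A \emph{term} is an expression $f_i\circ\sigma+\ell$ or $\ell$, where $\sigma:\II\to\II$ and $\ell:\II\to\RR$ are affine with rational coefficients and $\sigma$ is increasing, possibly constant. A \emph{system} is a finite list of constraints of the forms
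\[
 u\le u'\qquad\text{and}\qquad u\preceq u',
\]
where $u,u'$ are terms. The first is meant pointwise, and the second means that $u'-u$ is increasing. A system is \emph{tame} if it includes $-2\le f_i\le2$ and $-2s\preceq f_i\preceq2s$ for every $i$.

A set $K\subseteq\II^k$ is \emph{effective} if
\[
 K=\{t\in\II^k\mid c_0+c_1t_1+\dots+c_kt_k\ge0\ \text{for all }c\in\mathcal E\}
\]
for a recursively enumerable set $\mathcal E\subseteq\mathbb Z^{k+1}$. It is given by a machine that enumerates $\mathcal E$, and it may be empty. Our aim in this section is to describe each effective set by a tame system.

A property of some functions is \emph{expressible} if it holds exactly when they can be completed, by further functions, to a solution of a certain tame system. Expressible properties are closed under conjunction and existential quantification. A \emph{signal} is a 1-Lipschitz function with $f(0)=0$. Being a signal is expressible.

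Let $T_0(s)=s/3$ and $T_1(s)=(s+2)/3$, let $\Gamma$ be the Cantor set, and let $\WW$ be the set of finite binary words. For $w=a_1\cdots a_m$ put $T_w=T_{a_1}\circ\dots\circ T_{a_m}$. Split $[\frac13,\frac23]$ into equal intervals $J_1,J_2,J_3$, and put $G_r=\bigcup_{w\in\WW}T_w(J_r)$. Up to null sets, $G_1,G_2,G_3$ partition $\II$. For a signal $f$, let $f^r(w)\in[-1,1]$ be its mean slope on $T_w(J_r)$.

\begin{lemma}\label{lem:signals}
The following properties of signals $f,g,h$ are expressible:
\begin{enumerate}[(a)]
\item $f'\le g'$ almost everywhere on $G_r$;
\item $f=0$ on $\Gamma$;
\item $f^1(w)+g^2(w)+h^3(w)=0$ for all $w\in\WW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be a union of some of the sets $G_r$. We first express that an increasing unknown $p$ has $p'=0$ almost everywhere on $G$. Introduce an unknown $e$ with
\[
0\preceq p\preceq e,\qquad e\circ T_0\preceq e,\qquad e\circ T_1\preceq e,
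\]
and require $e$ to be constant on the relevant intervals $J_r$. By induction $e$, and hence $p$, is constant on all their images under the maps $T_w$. Conversely, the primitive of $2\cdot\mathbf 1_{\II\setminus G}$ vanishing at $0$ can serve as $e$, because $T_a(G)\subseteq G$.

(a) Introduce increasing unknowns $p,q$ with $p'=0$ almost everywhere off $G_r$ and $q'=0$ almost everywhere on $G_r$. Require
\[
 p\preceq f+s,\quad q\preceq f+s,\quad p(0)=0,\quad q(0)=p(1),\quad q(1)=f(1)+1.
\]
Then $p'+q'\le f'+1$ almost everywhere, and both sides have the same integral. So the unique solution has $p'=(f'+1)\mathbf 1_{G_r}$ and $q'=(f'+1)\mathbf 1_{\II\setminus G_r}$. It satisfies the tameness bounds. Since $g'+1\ge0$, the further constraint $p\preceq g+s$ is equivalent to (a).

(b) Introduce an unknown $u$ with $f\le u$, $u(0)=0$, and $u\circ T_a\le u$ for $a=0,1$. Then $f(T_w(0))\le0$ for every $w$, so $f\le0$ on $\Gamma$ by continuity. A second unknown with the reversed inequalities gives $f\ge0$ on $\Gamma$. If $f$ vanishes on $\Gamma$, the functions $\pm\dist(\cdot,\Gamma)$ satisfy these constraints.

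(c) Ask for a signal that vanishes on $\Gamma$ and whose derivative is $f'$ on $G_1$, $g'$ on $G_2$ and $h'$ on $G_3$. This is expressible by (a) and (b). Since $\Gamma$ is null, the signal with this derivative vanishes on $\Gamma$ exactly when its increment over every gap $T_w([\frac13,\frac23])$ is zero. That is property (c).
\end{proof}

A \emph{register} is a signal with $f^1=f^2=f^3$. This common function $\WW\to[-1,1]$ is its \emph{content}. Every $x:\WW\to[-1,1]$ is the content of a register, namely the one with slope $x(w)$ on $T_w([\frac13,\frac23])$.

\begin{lemma}\label{lem:registers}
Being a register is expressible. For registers with contents $x_1,\dots,x_m$, the following are expressible:
\begin{enumerate}[(a)]
\item any homogeneous rational linear inequality in the numbers $x_i(w)$, $x_i(0w)$, $x_i(1w)$, required for all $w\in\WW$;
\item any homogeneous rational linear equation in the numbers $x_i(\emptyset)$.
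\end{enumerate}
\end{lemma}

\begin{proof}
A signal $f$ is a register if and only if some signal $g$ satisfies
\[
f^1+g^2=g^2+f^3=f^1+g^3=f^2+g^3=0;
\]
for a register take $g=-f$. These are instances of Lemma \ref{lem:signals}(c).

The same lemma expresses the relation $x+y+z=0$ between contents, and therefore negation, equality, addition and halving. A content is nonnegative exactly when it is the content of an increasing register. If $f$ has content $x$, then $x(\emptyset)=0$ means $f(\frac13)=f(\frac23)$. Moreover, the signal $g$ determined by $g\preceq f\circ T_a\preceq g$ is a register with content $w\mapsto x(aw)/3$.

After clearing denominators, the linear forms in (a) and (b) are integer combinations of these contents. Divided by a sufficiently large power of $2$, such a combination can be built by halving, negation and addition without leaving $[-1,1]$. We then require the result to be nonnegative, or to vanish at $\emptyset$.
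\end{proof}

\begin{proposition}\label{prop:system}
From an effective set $K\subseteq\II^k$ one can compute a tame system such that $3(f_1(1),\dots,f_k(1))$ ranges exactly over $K$ as $(f_1,\dots,f_n)$ ranges over its solutions.
\end{proposition}

\begin{proof}
By \cite{Mati}, every recursively enumerable set of tuples of nonnegative integers is a projection of the set of nonnegative integer zeros of an integer polynomial, which can be computed from an enumerating machine. So we can compute $d\ge2k+2$ and a polynomial $D$ with
\[
\mathcal E=\{c(\mathbf n)\mid \mathbf n\in\mathbb N^d,\ D(\mathbf n)=0\},\qquad c_i(\mathbf n)=n_{2i+1}-n_{2i+2}\quad(0\le i\le k).
\]
Put $t_0=1$. A point $t\in\II^k$ belongs to $K$ if and only if
\begin{equation}\label{eq:poly}
 \sum_{i=0}^kt_ic_i(\mathbf n)+t_0D(\mathbf n)^2(n_1+\dots+n_{2k+2})\ge0\qquad\text{for all }\mathbf n\in\mathbb N^d,
\end{equation}
because the inequality is automatic when $D(\mathbf n)\ne0$. Let $\delta\ge1$ bound the degree of \eqref{eq:poly} in $\mathbf n$.

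Define $\mathbf n(\emptyset)=0$. Obtain $\mathbf n(0w)$ from $\mathbf n(w)$ by adding $1$ to the first coordinate, and $\mathbf n(1w)$ by shifting the coordinates cyclically. This maps $\WW$ onto $\mathbb N^d$, and no coordinate of $\mathbf n(w)$ exceeds the length $|w|$. For $0\le i\le k$ and multi-indices $\gamma$ with $|\gamma|\le\delta$, the functions
\[
x_{i,\gamma}(w)=t_i\,2^{-\delta|w|}\,\mathbf n(w)^\gamma
\]
therefore take values in $[-1,1]$. By the binomial theorem, $x_{i,\gamma}(0w)$ and $x_{i,\gamma}(1w)$ are rational linear combinations of the $x_{i,\gamma'}(w)$, with coefficients independent of $w$ and $t$. These recursions and the conditions $x_{i,\gamma}(\emptyset)=0$ for $\gamma\ne0$ determine all the functions from the numbers $t_i=x_{i,0}(\emptyset)$. Inequality \eqref{eq:poly} at $\mathbf n(w)$, multiplied by $2^{-\delta|w|}$, is linear in the $x_{i,\gamma}(w)$.

Impose all these conditions, together with $x_{i,0}\ge0$, by Lemma \ref{lem:registers}. Impose $t_0=1$ by requiring the register of $x_{0,0}$ to have increment $\frac13$ on $[\frac13,\frac23]$. Finally, for $1\le i\le k$ let $f_i$ be a register whose content equals $x_{i,0}$ at $\emptyset$ and vanishes at all other words. Then $f_i(1)=t_i/3$.
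\end{proof}

\section{From inequalities to bounds}\label{sec:tools}

We now reduce any system to the comparison of two functions $f,h$ on an interval $[0,N]$. They will become the south and north edges of a 2-increasing function. A \emph{link} consists of rational affine maps $\alpha,\beta:\II\to[0,N]$ and $\ell:\II\to\RR$, with $\alpha,\beta$ increasing and $\beta-\alpha\ge1$. It is declared \emph{lower} or \emph{upper}, and accordingly requires
\[
 f\circ\beta-f\circ\alpha\le\ell\qquad\text{or}\qquad h\circ\beta-h\circ\alpha\ge\ell.
\]
Given finitely many links, a \emph{sandwich} is a pair $(f,h)$ that satisfies them, with $f(0)=h(0)=0$ and $h-f$ increasing. Its \emph{mass} is $h(N)-f(N)$.

\begin{lemma}\label{lem:sandwich}
From a system one can compute positive integers $N,\nu,\kappa$ and links $(\alpha_j,\beta_j,\ell_j)$, $1\le j\le J$, with $\kappa>\nu$ and $\kappa\ge1+\max|\ell_j|$ for all $j$. The first link is upper, with $\alpha_1(0)=0$, and the following hold.
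\begin{enumerate}[(a)]
\item Every sandwich of mass at most $\nu$ has $f=h$ on $[0,2n]$, and the functions $f_i(s)=f(2i-1+s)$ solve the system.
\item Every solution with all $|f_i|\le2$ arises in this way from a sandwich with $f(N)=0$, $h(N)=\nu$ and $|f|,|h|\le\kappa$. If all $f_i$ are 2-Lipschitz, then $f,h$ are $\kappa$-Lipschitz. If all $f_i+2s$ are increasing, so are $f+\kappa x$ and $h+\kappa x$. If all $f_i$ are continuous, so are $f$ and $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=2n+1$. Store the unknowns in one function $\varphi$ on $[0,a]$ by setting $\varphi(0)=0$ and $\varphi(2i-1+s)=f_i(s)$. Every term has the form $\varphi\circ p+\ell$, with $p=0$ if it contains no unknown. Number the constraints of type $\preceq$ by $c=1,\dots,r$, and put
\[
x_c(s)=a+2c-1+s,\qquad b=a+2r+1,\qquad N=a+b.
\]
Choose a positive integer $\Lambda$ such that every term is bounded by $\Lambda/4$ in absolute value when all $|f_i|\le2$. Put $\nu=(r+1)\Lambda$. The first two links are
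\begin{equation}\label{eq:link1}
h(b+as)-h(as)\ge\nu,\qquad f(b+as)-f(as)\le0.
\end{equation}
For each constraint $\varphi\circ p+\ell\le\varphi\circ q+\ell'$ add the link
\begin{equation}\label{eq:link2}
f(b+p)-f(q)\le\ell'-\ell.
\end{equation}
For the $c$-th constraint $\varphi\circ p+\ell\preceq\varphi\circ q+\ell'$ add the four links
\begin{equation}\label{eq:link3}
\begin{aligned}
f(x_c)-f(p)&\le\ell,& f(b+p)-f(x_c)&\le-\ell,\\
h(x_c)-h(q)&\ge\ell'+c\Lambda,\qquad& h(b+q)-h(x_c)&\ge\nu-\ell'-c\Lambda.
\end{aligned}
\end{equation}

(a) The increasing function $m=h-f$ takes values in $[0,\nu]$, and \eqref{eq:link1} gives $m(b+x)-m(x)\ge\nu$ for $x\in[0,a]$. Hence $m=0$ on $[0,a]$ and $m=\nu$ on $[b,N]$. Now \eqref{eq:link1} gives $f(b+x)=f(x)$. Put $\varphi=f|_{[0,a]}$. The links \eqref{eq:link2} give the pointwise constraints, and \eqref{eq:link3} gives
\begin{equation}\label{eq:slots}
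f\circ x_c=\varphi\circ p+\ell,\qquad h\circ x_c=\varphi\circ q+\ell'+c\Lambda.
\end{equation}
The constraints of type $\preceq$ follow because $m$ is increasing.

(b) Complete $\varphi$ by setting $\varphi(a)=0$ and interpolating linearly. For $x\in[0,a]$ put $f(x)=h(x)=f(b+x)=\varphi(x)$ and $h(b+x)=\varphi(x)+\nu$. Use \eqref{eq:slots} on the intervals $x_c(\II)$, and interpolate linearly on the remaining unit intervals. All links hold. On $x_c(\II)$ the function $h-f$ is increasing and lies within $\Lambda/2$ of $c\Lambda$, so it is increasing on $[0,N]$. The other assertions follow from these formulas, with $\kappa$ computed from the coefficients of the terms.
\end{proof}

Fix these data, and put
\[
\mu=2\kappa N>\nu,\qquad Y=2J+1,\qquad R=[0,N]\times[-Y,Y].
\]
Give the $j$-th link the height $y_j(s)=2j-s$ if it is upper, and $y_j(s)=1-2j-s$ if it is lower. The intervals $y_j(\II)$ are disjoint, and their union $\YY$ lies in $\{1\le|y|\le Y-1\}$. A function $\Phi$ \emph{obeys the links} if, for all $j$ and $s$,
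\begin{equation}\label{eq:obey}
\Phi(\alpha_j(s),y_j(s))=0,\qquad
\Phi(\beta_j(s),y_j(s))\ \begin{cases}\ge\ell_j(s)&\text{for upper links,}\\ \le\ell_j(s)&\text{for lower links.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:read}
If $\Phi$ is 2-increasing on $R$, obeys the links, and has $V_\Phi(R)\le\nu$, then the functions $f_i(s)=\Phi(2i-1+s,2)$ solve the system.
\end{lemma}

\begin{proof}
Horizontal increments of $\Phi$ increase with the height. So $f=\Phi(\cdot,-Y)-\Phi(0,-Y)$ and $h=\Phi(\cdot,Y)-\Phi(0,Y)$ form a sandwich of mass $V_\Phi(R)$. The first link gives $\Phi(0,2)=0$, and hence $f\le\Phi(\cdot,2)\le h$. Apply Lemma \ref{lem:sandwich}(a).
\end{proof}

In the other direction, a \emph{lift} of a sandwich of mass at most $\mu$ is a function
\begin{equation}\label{eq:lift}
\Phi(x,y)=f(x)+\min\{h(x)-f(x),\,\mu y_+\}+g(y)
\end{equation}
on $R$, where $g\circ y_j=-h\circ\alpha_j$ for upper links and $g\circ y_j=-f\circ\alpha_j$ for lower links. Off $\YY$ the function $g$ is arbitrary. A lift is 2-increasing. It equals $f(x)+g(y)$ for $y\le0$ and $h(x)+g(y)$ for $y\ge1$. So it obeys the links, and $V_\Phi(R)$ is the mass of the sandwich.

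The \emph{exact lift} of a solution uses the sandwich of Lemma \ref{lem:sandwich}(b), with $g(\pm Y)=0$ and $g$ interpolated linearly off $\YY$. It equals $\nu$ at the northeast corner of $R$ and $0$ at the other corners, and Lemma \ref{lem:read} recovers the solution from it.

For the rest of this section the system is tame. We cannot compute its exact lifts. We can, however, surround them by explicit lifts of the larger mass $\mu$, for which upper and lower links no longer interact.

\begin{lemma}\label{lem:paths}
Let $\mathcal H$ be the set of $\kappa$-Lipschitz functions on $[0,N]$ that vanish at $0$ and satisfy the upper links. One can compute a definable family $h_p\in\mathcal H$, $p\in[0,N]$, such that
\[
h_x(x)-h_x(p)\le h(x)-h(p)\le h_p(x)-h_p(p)
\]
for all $h\in\mathcal H$ and $p,x\in[0,N]$.
\end{lemma}

\begin{proof}
Consider finite paths in $[0,N]$ made of walks, which cost $\kappa$ per unit length, and jumps from $\beta_j(s)$ to $\alpha_j(s)$ along upper links, which cost $-\ell_j(s)$. Let $d(p,x)$ be the infimum of the costs of paths from $p$ to $x$. Summing along a path gives $h(x)-h(p)\le d(p,x)$ for $h\in\mathcal H$. Since the function $\kappa x$ belongs to $\mathcal H$, the infimum is finite and $d(p,p)=0$. Appending a walk or a jump shows that $h_p=d(p,\cdot)-d(p,0)$ belongs to $\mathcal H$. The asserted inequalities are then $-d(x,p)\le h(x)-h(p)\le d(p,x)$.

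Every jump moves left by at least $1$. So a path with $m$ jumps walks a distance of at least $m-N$, and costs at least $\kappa(m-N)-m(\kappa-1)=m-\kappa N$. A direct walk costs at most $\kappa N$. Thus paths with at most $2\kappa N$ jumps suffice, and $d$ is definable.
\end{proof}

Let $R'=[-1,N+1]\times[-Y-1,Y+1]$, and extend exact lifts by projection. Let $\Omega$ be the set of points of the plane whose nearest point in $R$ is a corner. It consists of four closed quadrants. Every exact lift equals $\nu$ on the northeast quadrant and $0$ on the other three.

\begin{proposition}\label{prop:env}
From a tame system one can compute polygonal functions $P_1\le Q_1$ and $\Psi^-\le\Psi^+$ on $R'$ with the following properties.
\begin{enumerate}[(a)]
\item The pair $(P_1,Q_1)$ is the envelope of a nonempty family $\mathcal T$ of 2-increasing functions with a computable common Lipschitz constant. These functions equal $\mu$ at the northeast corner of $R'$ and $0$ at its other corners.
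\item On $\Omega\cap R'$, both $\Psi^\pm$ equal $\nu$ in the northeast quadrant and $0$ in the others.
\item Every exact lift $\Phi$ satisfies $\Psi^-\le\Phi\le\Psi^+$ on $R'$ and $P_1\le\Phi\le Q_1$ on $R'\setminus\Omega$.
\item Every function between $P_2=\min\{P_1,\Psi^+\}$ and $Q_2=\max\{Q_1,\Psi^-\}$ obeys the links.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lem:paths} gives the family $h_p$. Applied to $-f$ and the lower links, with $-\ell_j$ in place of $\ell_j$, it gives an analogous family $\bar f_p$ of $\kappa$-Lipschitz functions satisfying the lower links. Since $\kappa\ge|\ell_j|$ and $\beta_j-\alpha_j\ge1$, the pairs
\[
(h_p-2\kappa x,\ h_p)\qquad\text{and}\qquad(\bar f_p,\ \bar f_p+2\kappa x)
\]
are sandwiches of mass $\mu$. Their functions $g$ are $6\kappa N$-Lipschitz on $\YY$. Lift them using the extension $g(y)=\min_{y'\in\YY}\{g(y')+6\kappa N|y-y'|\}$. Compute a common integer Lipschitz constant $B_0$ for these lifts and for all exact lifts. Let $\mathcal T_0$ consist of the lifts just constructed, with $\pm2B_0\dist(y,\YY)$ added.

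Let $\Phi$ be an exact lift. We claim that its value at each point of $R$ lies between the values of two members of $\mathcal T_0$. At $(x,y_j(s))$, for an upper link, any lift has the value $h(x)-h(\alpha_j(s))$. So here the claim is Lemma \ref{lem:paths}, and lower links are treated alike. For any other point $(x,y)$, apply this at $(x,y')$, where $y'\in\YY$ is nearest to $y$, and choose the sign of the added term appropriately.

Next we extend the members $G$ of $\mathcal T_0$ to $R'$. Compute an integer $B_1$ bounding all $|G|$, and put $\rho(r,u)=\max\{-4B_1u,\min\{r,4B_1u\}\}$. With $\ba,\bb,\bd$ the corners of $R$ and $t=\pm2B_1$, extend $G$ by projection and add
\begin{multline*}
\rho\big(t-G(\ba),(-x)_+\big)+\rho\big(t-G(\bb),(x-N)_+\big)\\
+\rho\big(-t,(-Y-y)_+\big)+\rho\big(G(\ba)-G(\bd)-t,(y-Y)_+\big).
\end{multline*}
Let $\mathcal T$ be the resulting family. Its members are 2-increasing and obey the links. As $\rho(r,1)=r$ for $|r|\le4B_1$, they vanish at three corners of $R'$ and equal $V_G(R)=\mu$ at the northeast one. Outside $\Omega$ at most one of the added terms has a nonzero second argument, and we can make that term nonnegative or nonpositive by the choice of $t$. So the claim above extends to $R'\setminus\Omega$.

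The family $\mathcal T$ is definable, with one real parameter $p$ and finitely many discrete ones. It is uniformly bounded and uniformly Lipschitz. Hence its envelope $(P_1,Q_1)$ is polygonal and can be computed. Finally, take a polygonal function $\Psi_0$ with the values required in (b), and put $\Psi^\pm=\Psi_0\pm B_2\dist(\cdot,\Omega)$. For a large computable integer $B_2$ this gives the first part of (c). The segments in \eqref{eq:obey} have distance at least $1$ from $\Omega$. So, after enlarging $B_2$, we have $P_2=P_1$ and $Q_2=Q_1$ on them, which gives (d).
\end{proof}

\section{The representation and undecidability theorems}\label{sec:main}

For points $\bz_1,\dots,\bz_k\in\II^2$, the \emph{value set} of $(P,Q)$ is
\[
\{(C(\bz_1),\dots,C(\bz_k))\mid C\in\CC(P,Q)\}.
\]

\begin{theorem}[Representation Theorem]\label{thm:repr}~
\begin{enumerate}[(i)]
\item The value set of a polygonal imprecise copula at rational points is effective, uniformly in the data.
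\item From an effective set $K\subseteq\II^k$ one can compute a polygonal imprecise copula, rational points $\bz_1,\dots,\bz_k$, a vector $v\in\mathbb Q^k$ and a rational $\theta>0$ such that the value set is $v+\theta K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the meshes of step $1/m!$, for $m$ so large that they contain the points. Let $K_m$ be the set of value vectors of the functions on the mesh that are 2-increasing and lie between $P$ and $Q$. The $K_m$ form a decreasing computable sequence of rational polytopes containing the value set. If a vector lies in all of them, extend the corresponding functions bilinearly to copulas and pass to a uniformly convergent subsequence. The limit lies between $P$ and $Q$ at all rational points, and hence everywhere. So the value set is $\bigcap_mK_m$.

(ii) Apply Propositions \ref{prop:system} and \ref{prop:env}. Translate the configuration of Lemma \ref{lem:wheel} so that the southwest corner of $E$ is the northeast corner of $R'$. Let $R''$ be the smallest rectangle containing $R'$ and $E$, and extend all functions to it by projection. With $\lambda=\mu-\nu>0$, put
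\[
P_3=\min\{P_1+\lambda P_0,\ \Psi^++\lambda\Theta\},\qquad
Q_3=\max\{Q_1+\lambda Q_0,\ \Psi^-+\lambda\Theta\}.
\]
On $R'$ the functions $P_0,Q_0,\Theta$ vanish, so there $(P_3,Q_3)=(P_2,Q_2)$.

Let $G$ be 2-increasing with $P_3\le G\le Q_3$. It obeys the links by Proposition \ref{prop:env}(d). At the corners of the $H_i$ and at the northeast corner of $R''$, both bounds equal
\[
\mu+\lambda(\Theta-1)=\nu+\lambda\Theta.
\]
At the other corners of $R''$ both vanish. Since $R,H_1,\dots,H_4$ are disjoint,
\[
V_G(R)\le V_G(R'')-\sum_iV_G(H_i)=\nu+\lambda\Big(V_\Theta(E)-\sum_iV_\Theta(H_i)\Big)=\nu.
\]
Lemma \ref{lem:read} now shows that $3(G(2,2),G(4,2),\dots,G(2k,2))\in K$.

Conversely, let $t\in K$, and let $\Phi$ be the exact lift of a corresponding solution. Then $G=\Phi+\lambda\Theta$ is 2-increasing, has a computable Lipschitz constant, and satisfies $G(2i,2)=t_i/3$. A point of $R''\setminus\Omega$ projects to $R'\setminus\Omega$, and also to the south or west side of $E$. At such a point
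\[
P_1+\lambda P_0\le G\le Q_1+\lambda Q_0
\]
by Proposition \ref{prop:env}(c) and Lemma \ref{lem:wheel}(c). We also have $\Psi^-\le\Phi\le\Psi^+$, with equality on $\Omega$. It follows that, on all of $R''$,
\[
P_3=\min\{P_1+\lambda P_0,\ G\},\qquad Q_3=\max\{Q_1+\lambda Q_0,\ G\}.
\]
Thus $P_3\le G\le Q_3$, and $(P_3,Q_3)$ is admissible by Lemma \ref{lem:closure}.

Apply Lemma \ref{lem:ext} to $(P_3,Q_3)$, with $B$ large enough for all these functions $G$. We obtain polygonal quasi-copulas $P\le Q$ whose value set at the points $\bz_i=\iota(2i,2)$ is $(A(\bz_i))_i+\frac\varepsilon3K$. They form an imprecise copula whenever $K\ne\emptyset$. Finally, test (IC1)--(IC4). If the test fails, then $K$ is empty, and we output instead the imprecise copula that Lemma \ref{lem:ext} produces from $(P_0,Q_0)$. It contains no copula.
\end{proof}

Recall that a problem is $\Pi^0_1$ if its negative instances are recursively enumerable. It is $\Pi^0_1$-complete if, in addition, the non-halting problem for Turing machines reduces to it \cite{Soar}.

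\begin{theorem}[Undecidability Theorem]\label{thm:undec}
The following problems are $\Pi^0_1$-complete, and in particular undecidable:
\begin{enumerate}[(i)]
\item whether a polygonal imprecise copula avoids sure loss;
\item whether a polygonal imprecise copula is coherent.
\end{enumerate}
The reduction for (ii) uses only imprecise copulas that avoid sure loss.
\end{theorem}

\begin{proof}
Use the polytopes $K_m$ from the preceding proof. Sure loss occurs exactly when some $K_m$ is empty. The infimum and supremum of a nonempty set $\CC(P,Q)$ are continuous and are attained at each point. So coherence fails exactly when, for some rational point $\bz$ and some $m$, the polytope $K_m$ belonging to $\bz$ misses $P(\bz)$ or $Q(\bz)$. Both problems are therefore $\Pi^0_1$.

Given a Turing machine $\mathsf T$, let $K=\emptyset$ if it halts and $K=\II$ otherwise. This set is effective, uniformly in $\mathsf T$: enumerate the inequality $-1\ge0$ when the machine halts. Theorem \ref{thm:repr}(ii) proves (i).

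For (ii), apply Propositions \ref{prop:system} and \ref{prop:env} to the same $K$. Apply Lemma \ref{lem:ext} to $(P_2,Q_2)$, with $B$ large enough for $\mathcal T$ and for all exact lifts, and call the result $(P_{\mathsf T},Q_{\mathsf T})$. This pair avoids sure loss, since the members of $\mathcal T$ lie between $P_2$ and $Q_2$.

If $\mathsf T$ does not halt, there is an exact lift $\Phi$. By Proposition \ref{prop:env}(b) and (c),
\[
P_2=\min\{P_1,\Phi\},\qquad Q_2=\max\{Q_1,\Phi\}.
\]
So $(P_2,Q_2)$ is the envelope of $\mathcal T\cup\{\Phi\}$, and $(P_{\mathsf T},Q_{\mathsf T})$ is coherent by Lemma \ref{lem:ext}(b).

Conversely, suppose that $(P_{\mathsf T},Q_{\mathsf T})$ is coherent. Then some 2-increasing function $G$ between $P_2$ and $Q_2$ attains the lower bound $\min\{\mu,\nu\}=\nu$ at the northeast corner of $R'$. Both bounds vanish at the other corners, so $V_G(R)\le V_G(R')=\nu$. As $G$ obeys the links, the system has a solution by Lemma \ref{lem:read}. Hence $\mathsf T$ does not halt.

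It remains to make every output an imprecise copula. Coherence implies admissibility, which is decidable, whereas halting is not. So for some machine $\mathsf T_0$ the pair $(P_{\mathsf T_0},Q_{\mathsf T_0})$ is admissible but not coherent. Whenever $(P_{\mathsf T},Q_{\mathsf T})$ is not admissible, output this fixed pair instead.
\end{proof}

\begin{corollary}\label{cor:axioms}
No first-order sentence about the ordered field of real numbers, with additional function symbols $P$ and $Q$, characterizes coherence among polygonal imprecise copulas. The same holds for avoidance of sure loss. Moreover, no algorithm computes from a polygonal imprecise copula a number $m$ such that it suffices to check \eqref{eq:L} on unions of at most $m$ rectangles.
\end{corollary}

\begin{proof}
For given polygonal $P$ and $Q$, any such sentence is decidable by Tarski's theorem \cite{Tars}. So is the restriction of \eqref{eq:L} to at most $m$ rectangles. Each possibility would contradict Theorem \ref{thm:undec}.
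\end{proof}

\begin{example}
Let $X\subseteq\{1,2,\dots\}$ be recursively enumerable but not recursive. The number $\xi=1-\sum_{j\in X}4^{-j}$ is not computable, while the interval $[0,\xi]$ is effective. By Theorem \ref{thm:repr} there are a polygonal imprecise copula that avoids sure loss and a rational point $\bz$ for which $\max\{C(\bz)\mid C\in\CC(P,Q)\}$ is not computable.
\end{example}

\textbf{Remark.} The example shows that the imprecise copulas in Theorem \ref{thm:repr}(ii) cannot always be coherent. If $F_X$ and $F_Y$ are continuous distribution functions, then $P(F_X,F_Y)\le C(F_X,F_Y)\le Q(F_X,F_Y)$ is equivalent to $P\le C\le Q$. So Theorem \ref{thm:undec} carries over to the restricted $p$-boxes of \cite{OmSt2}, for every fixed pair of continuous margins.

\section{Finite vs.\ countable additivity}\label{sec:add}

Following \cite{OmSt2}, a \emph{finitely additive distribution} is a 2-increasing function $F:[-\infty,\infty]^2\to\II$ that vanishes when an argument is $-\infty$ and has $F(\infty,\infty)=1$. We call it \emph{countably additive} if it is the distribution function of a Borel probability measure on $\RR^2$. An \emph{assessment} is a finite list of conditions $F\le\ell$ or $F\ge\ell$. Each $\ell$ is a rational affine function, and each condition is imposed on a closed rational triangle, segment or point. This is a finite way of specifying a bivariate $p$-box \cite{PeViMoMi}, whose margins need not be fixed and whose bounds may jump.

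If an assessment fixes continuous, countably additive margins, then all its finitely additive solutions are countably additive by \cite[Theorem 4]{OmSt2}. Without fixed margins the two existence problems differ even in their degree of unsolvability.

\begin{theorem}[Additivity Theorem]\label{thm:add}~
\begin{enumerate}[(i)]
\item Whether an assessment has a finitely additive solution is a $\Pi^0_1$-complete problem.
\item Whether it has a countably additive solution is $\Sigma^0_2$-hard, even among assessments that have a finitely additive one. In particular, it cannot be decided with an oracle for the halting problem.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Every condition on $F$ is closed and involves finitely many of its values. By Tychonoff's theorem, there is no solution exactly when the conditions are inconsistent on some finite mesh. For each size, the existence of such a mesh is a decidable sentence about $(\RR,+,<,1)$. So the problem is $\Pi^0_1$. Completeness follows from Theorem \ref{thm:undec}(i), by imposing $P\le F\le Q$ on $\II^2$.

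(ii) Finiteness of a recursively enumerable set $X$ is a $\Sigma^0_2$-complete problem \cite{Soar}. Given $X$, define an effective set $K\subseteq\II$ by the inequalities $t\le2^{-j}$ for all nonnegative integers $j\le|X|$. It contains $0$, and it contains a positive number exactly when $X$ is finite. Take the system of Proposition \ref{prop:system} and write $\tau=f_1(1)$. Add two unknowns $\psi,\chi$, without the tameness constraints, and require
\[
0\preceq\psi,\quad\psi(0)=0,\quad\psi(1)=1,\quad\psi\preceq\chi\preceq\psi,\quad\chi(0)=f_1(1),\quad\psi(s)\le\chi(s/2).
\]
Thus $\chi=\psi+\tau$ and $\psi(2^{-j})\ge1-j\tau$. For $\tau=0$ the function $\psi=\mathbf 1_{(0,1]}$ is a solution, and no solution is right continuous at $0$. For $\tau>0$ there is the continuous solution $\psi(s)=\max\{0,1+\tau\log_2s\}$.

Apply Lemma \ref{lem:sandwich} to the enlarged system. In the solutions just described, every unknown is bounded by $2$ and becomes increasing when $2s$ is added. Let $\Phi$ be the exact lift of such a solution. Then $f+\kappa x$ and $h+\kappa x$ are increasing. Since the $\alpha_j$ increase and the heights $y_j$ decrease, the difference quotients of $g$ in \eqref{eq:lift} have a computable lower bound as well. We can therefore compute positive rationals $B$ and $\varepsilon$, independent of the solution, such that
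\begin{equation}\label{eq:H}
H(x,y)=\varepsilon\big(\Phi(x,y)+B(x+y+Y+1)\big)
\end{equation}
takes values in $\II$ and increases in each variable on $R$.

Define $F(x,y)=H(\min\{x,N\},\min\{y,Y\})$ for $x\ge0$ and $y\ge-Y$, and $F=0$ elsewhere. Then add a point mass $1-H(N,Y)$ at $(N+1,Y+1)$. The result is a finitely additive distribution that equals $H$ on $R$. If the solution is continuous, this distribution is right continuous and carried by a bounded set, so it is countably additive.

Our assessment consists of the conditions \eqref{eq:obey} and the four corner values of an exact lift, translated by \eqref{eq:H} into conditions on $F$. It always has a finitely additive solution, obtained from $\tau=0$. If $X$ is finite, it has a countably additive one. Conversely, a countably additive solution is right continuous. Inverting \eqref{eq:H} and applying Lemma \ref{lem:read} gives a solution of the enlarged system with $\psi$ right continuous at $0$. Then $\tau>0$, so $X$ is finite.
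\end{proof}

\textbf{Remark.} By (ii), there is no effective criterion for countably additive solutions in which every failure has a finite certificate, as it has in \eqref{eq:L}. Part (ii) is only a lower bound, and we have not determined the exact complexity of that problem.

\end{document}
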